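\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\T}{\mathsf{T}}

\begin{document}
\begin{frontmatter}

\title{The Minimax Complexity of Gaussian Process Classification Bandits:
$\exp(\Theta(1/\varepsilon))$ Queries for Every Order Statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In Gaussian process classification bandits, one decides from noisy queries whether a function drawn from a centered Gaussian process reaches a level $h$ on at least a fraction $w$ of a finite set of arms, with a margin $\varepsilon$ on the function values. This amounts to locating an order statistic of the process. We determine the worst-case sample complexity of the problem over all arm sets, all kernels bounded by $1$, and all $w$. It is finite, and for a fixed noise level, small $\varepsilon$ and small error probability $\delta$, its logarithm is
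\[
\Theta\bigl((|h|+\sqrt{\log(1/\delta)})\log(1/\delta)/\varepsilon\bigr).
\]
The upper bound is attained by a Thompson sampling policy that queries an arm near the relevant order statistic of a posterior sample. The lower bound holds even for noiseless queries. We also show that a fixed set of arms, of size independent of the process, determines all order statistics in a bounded range at once. Dimension-free approximations of this kind were known for the maximum, for which they use $\exp(O(1/\varepsilon^2))$ points. Our main tool is a form of Sudakov's minoration that produces a value of the process near every level, and not only a large value.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Some diagnoses depend only on how much of a specimen is abnormal. When the specimen has to be measured one point at a time, as in Raman spectroscopy, it is important to know whether this single decision can be reached without mapping the abnormal region. \citet{Hayashi2022} formalized the question as \emph{Gaussian process classification bandits}. A function $f$ on a finite set $D$ of arms is drawn from a centered Gaussian process whose kernel is bounded by $1$. From noisy values of $f$, one must decide whether $f\geq h$ holds on at least a fraction $w$ of $D$. A margin $\varepsilon$ on the function values and an error probability $\delta$ are allowed.

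They proved a sample complexity bound of the form $C/(\Delta_w+\varepsilon)^{2+o(1)}$, where $\Delta_w$ is the distance from $h$ to the $\lceil w|D|\rceil$th largest value of $f$. This improves on the bound of \citet{Gotovos2013} for level set estimation, the task of labeling every arm, by replacing $2\varepsilon$ with $\Delta_w+\varepsilon$. The factor $C$ is the same for the two tasks, and it grows without limit with the dimension and the richness of the kernel. For level set estimation some such growth is unavoidable, since nearly every arm must be queried when the arms are independent. These bounds leave open whether classification is subject to the same limitation.

Subsampling the arms does not settle this, because the margin is on the values and not on the fraction. If $D$ consists of two equally large groups whose values are far apart, then the median is an extreme value of one group, and it can hinge on a single arm.

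We show that the cost of classification is nevertheless bounded independently of the arm set, the kernel and $w$, and we find the order of its logarithm. Put
\begin{equation}\label{eq:Psi}
\Psi=\frac{\bigl(|h|+\sqrt{\log(1/\delta)}\bigr)\log(1/\delta)}{\varepsilon},
\end{equation}
and let $\sigma^2$ be the noise variance. We propose an arm selection policy called PTS (Pivotal Thompson Sampling) and prove that it solves every instance with $(1+\sigma^2)e^{C\Psi}$ queries (Theorem~\ref{th:upper}). We then construct instances on which every algorithm needs $e^{c\Psi}$ queries, even without noise (Theorem~\ref{th:lower}). Here $c$ and $C$ are universal constants. Thus classification has a sample complexity that is uniform over all kernels, while level set estimation has none. On the other hand, no uniform bound can be polynomial in $1/\varepsilon$, even for $w=1/2$ and $h=0$.

These results rest on a fact about Gaussian vectors: every order statistic of a centered Gaussian vector with bounded variances, truncated to a bounded range, can be estimated with error $O(1/\log n)$ from $n$ noisy coordinates (Theorem~\ref{th:est}). If a larger but still dimension-free number of coordinates is allowed, they can be fixed in advance, and they determine the entire truncated sorted vector in the maximum norm (Theorem~\ref{th:all}). All these results concern the worst case. The universal constants in our proofs are very large, and the bounds are not meant as practical budgets.

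\subsection*{Related Work}

Classification bandits without correlation between arms were introduced by \citet{Tabata2021}. \citet{Tabata2023} gave an algorithm that is asymptotically optimal for a fixed instance as $\delta\to0$. With a kernel, level set estimation has been analyzed in terms of the information gain, the dimension, or optimal experimental designs \citep{Gotovos2013,Shekhar2019,Mason2022}. Sequential designs for the volume of an excursion set are known to be consistent \citep{Bect2019}. Dimension-free polynomial bounds for a tail probability or a quantile of the arm means are available in nested simulation \citep{Giles2019} and in infinite-armed bandits \citep{Wang2022}. For quantiles they rely on a density that is bounded below at the quantile, which excludes the example of two groups above.

The closest earlier results concern the maximum. \citet{De2024} proved that the supremum of a centered Gaussian process is approximated, within $\varepsilon$ times its expectation, by the supremum of a shifted subprocess on $\exp(\exp(O(1/\varepsilon)))$ points. \citet{Nadimpalli2026} reduced the number of points to $\exp(O(1/\varepsilon^2))$, which is optimal for approximants of that form. For fixed $h$ and $\delta$, querying these points solves the case $\lceil w|D|\rceil=1$ of our problem with $\exp(O(1/\varepsilon^2))$ queries. Both proofs use the fact that a bounded expected supremum forces the index set to have small nets. A bounded median forces nothing of the kind, and it is not a convex function of the process. We know of no earlier bound that is uniform over general ranks. Our adaptive bound $\exp(O(1/\varepsilon))$ is also smaller than the one just described for the maximum.

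Several ingredients of our proofs are borrowed. Combining Sudakov's minoration with a Poincar\'e-type inequality is the strategy of \citet{Nadimpalli2026}, and studying a function through the complexity of its gradients follows \citet{Eldan2018}. Improving the Poincar\'e inequality by hypercontractivity is the method behind junta theorems and superconcentration \citep{Talagrand1994,Friedgut1998,Chatterjee2014,Tanguy2015}. The use of a posterior sample as a conditionally independent copy of the truth is as in \citet{Russo2014}. The main new steps are Lemmas~\ref{lem:hit} and~\ref{lem:grad}, which replace nets of the index set. For a different study of the intermediate levels of general Gaussian fields, see \citet{CDD2013}.

\section{Problem Settings}

Let $D$ be a finite set, let $k$ be a known positive semidefinite kernel on $D$ with $k(x,x)\leq1$, and let $f\sim\mathrm{GP}(0,k)$. A query at $x\in D$ returns $f(x)$ plus independent $N(0,\sigma^2)$ noise. We assume $\sigma>0$ except in the lower bound. Let $Q_1\geq\dots\geq Q_{|D|}$ be the sorted values of $f$, and put $j=\lceil w|D|\rceil$ for $w\in(0,1)$. At least a fraction $w$ of the arms satisfy $f(x)\geq h+\varepsilon$ exactly when $Q_j\geq h+\varepsilon$. More than a fraction $1-w$ satisfy $f(x)<h-\varepsilon$ exactly when $Q_j<h-\varepsilon$. The problem of \citet{Hayashi2022} can therefore be stated as follows.

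\begin{problem}[Classification Bandits with Margin $\varepsilon$]\label{prob}
Given an instance $(D,k,w)$ and parameters $h\in\R$ and $\varepsilon,\delta>0$, query $f$ and answer ``positive'' or ``negative''. The answer ``negative'' is wrong if $Q_j\geq h+\varepsilon$, and the answer ``positive'' is wrong if $Q_j<h-\varepsilon$. An algorithm is $\delta$-correct if it stops almost surely and is wrong with probability at most $\delta$.
\end{problem}

Probabilities are taken jointly over the prior, the noise and the randomness of the algorithm. This is the guarantee provided by the correctness proof of \citet{Hayashi2022}. Writing $\tau$ for the number of queries, we define the minimax sample complexity as
\[
n^*(h,\varepsilon,\delta)=\sup_{(D,k,w)}\ \inf_{\delta\text{-correct algorithms}}\E\tau .
\]

Choose vectors $\varphi(x)\in\R^m$ with $k(x,x')=\ip{\varphi(x)}{\varphi(x')}$. They lie in the unit ball, and we may write
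\[
f(x)=\ip{\varphi(x)}{\theta},\qquad\theta\sim N(0,I_m).
\]
Let $\cF_t$ be the $\sigma$-field generated by the first $t$ queries $x_1,\dots,x_t$ and their answers. Given $\cF_t$, the law of $\theta$ is $N(\hat\theta_t,\Sigma_t)$, where $\Sigma_0=I_m$ and
\begin{equation}\label{eq:update}
\Sigma_{t}=\Sigma_{t-1}-\frac{\Sigma_{t-1}\varphi(x_t)\varphi(x_t)^\T\Sigma_{t-1}}{\sigma^2+\varphi(x_t)^\T\Sigma_{t-1}\varphi(x_t)}.
\end{equation}
In particular, $0\prec\Sigma_t\preceq I_m$.

We write $\|v\|$ for the Euclidean norm and $\|Y\|_p=(\E\|Y\|^p)^{1/p}$ for the moments of a random variable or vector. The truncation of $y$ to $[-B,B]$ is $[y]_B$, and the standard normal tail function is $\bar\Phi$. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

\section{Proposed Method}

\subsection{Algorithm GPOS[ASP]}

Algorithm~\ref{alg}, called GPOS (Gaussian Process Order Statistic), takes an arm selection policy ASP as a parameter. It spends a fixed budget and then compares $h$ with the posterior mean of the truncated order statistic.

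\begin{algorithm}[h]
\caption{GPOS[ASP]$(D,k,w,h,B,\eta,n)$}\label{alg}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\REQUIRE instance $(D,k,w)$, threshold $h$, truncation level $B$, window radius $\eta$, budget $n$
\ENSURE ``positive'' or ``negative''
\STATE $j\gets\lceil w|D|\rceil$
\FOR{$t=1,\dots,n$}
\STATE Select $x_t$ by ASP with parameters $j$ and $\eta$
\STATE Query $x_t$ and update the posterior
\ENDFOR
\STATE $\hat Q\gets\E\bigl[[Q_j]_B\mid\cF_n\bigr]$
\RETURN ``positive'' if $\hat Q\geq h$, and ``negative'' otherwise
\end{algorithmic}
\end{algorithm}

Unlike the algorithm GPCB of \citet{Hayashi2022}, GPOS certifies no individual arm. This difference is necessary. For sufficiently many independent standard normal arms, GPCB never labels an arm that it has not queried. It therefore makes at least $\min\{w,1-w\}|D|$ queries under every policy, including the rate estimation policies.

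\subsection{Arm Selection Policies for Algorithm GPOS}

We first smooth the order statistic in the manner of \citet{Huber1964}. Let $\psi$ be the continuous function that equals $0$ on $(-\infty,-\eta]$, equals $1$ on $[\eta,\infty)$, and is affine in between. For $g:D\to\R$, define $S(g)$ by
\begin{equation}\label{eq:S}
\sum_{x\in D}\psi\bigl(g(x)-S(g)\bigr)=j-\frac12,
\end{equation}
and define the \emph{window} of $g$ as
\[
W(g)=\{x\in D\mid |g(x)-S(g)|<\eta\}.
\]
The left side of Eq.~(\ref{eq:S}) is continuous and nonincreasing in $S(g)$, with range $[0,|D|]$, so a solution exists. Since $j-1/2$ is not an integer, the window of any solution is nonempty. The left side is then strictly decreasing near that solution, which is therefore unique. Evaluating the left side at $Q_j\pm\eta$ gives
\begin{equation}\label{eq:SQ}
|S(f)-Q_j|\leq\eta.
\end{equation}

A \emph{pivot} of $g$ is a uniformly random element of $W(g)$. We consider two policies, each of which uses fresh randomness at every step.
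\begin{description}
\item[PTS] (Pivotal Thompson Sampling) Draw $g_t$ from the posterior of $f$ given $\cF_{t-1}$, and let $x_t$ be a pivot of $g_t$.
\item[PPS] (Pivotal Prior Sampling) Draw $g_t$ from $\mathrm{GP}(0,k)$, and let $x_t$ be a pivot of $g_t$.
\end{description}
PPS is nonadaptive, and neither policy uses $h$. Each step requires one Gaussian sample and the solution of one monotone scalar equation.

\subsection{Sample Complexity Upper Bounds}

Our main estimate concerns $\hat Q$. Its last part shows that PTS also benefits from a simple kernel. There, $\gamma_n$ is the maximum information gain from $n$ queries \citep{Srinivas2010}.

\begin{theorem}\label{th:est}
There are universal constants $C$ and $\Lambda_0$ such that the following holds for every instance. Let $B\geq1$, $\eta>0$, $p\geq2$, $\Lambda\geq\max\{\Lambda_0,p^{3/2},1/\eta\}$, and $n\geq(1+\sigma^2)e^{16\Lambda}$. Then
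\begin{align}
\bigl\|[Q_j]_B-\hat Q\bigr\|_p&\leq2\eta+\frac{Cp(B+\sqrt p)}{\Lambda}&&\text{for GPOS[PTS]},\label{eq:PTS}\\
\bigl\|[Q_j]_B-\hat Q\bigr\|_p&\leq2\eta+\frac{C\sqrt p(B+\sqrt p)}{\sqrt\Lambda}&&\text{for GPOS[PPS]}.\label{eq:PPS}
\end{align}
Moreover, for every $n\geq1$, GPOS[PTS] satisfies
\begin{equation}\label{eq:gain}
\bigl\|[Q_j]_B-\hat Q\bigr\|_2\leq\eta+\sqrt{\frac{2\gamma_n}{n\log(1+\sigma^{-2})}}.
\end{equation}
\end{theorem}
\begin{proof}
See \ref{app:est}.
\end{proof}

The proof has three steps. First, the values of a centered Gaussian process on $e^L$ points at mutual distance at least $r$ are, with high probability, nearly dense in an interval of radius $cr\sqrt L$. Second, the gradient of $S(f)$ with respect to $\theta$ is the mean of $\varphi$ over the window. By the first step, a large separated set of arms can seldom avoid the window. We deduce that the gradient of $[S(f)]_B$ is within $O(B/\sqrt L)$ of a combination of the $\varphi(x)$ whose weights are at most $2e^L$ times the prior law of the pivot. Third, sampling pivots makes such combinations negligible. Using one value of $L$ gives (\ref{eq:PPS}). Using all dyadic values together with hypercontractivity gives (\ref{eq:PTS}).

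The theorem would fail for an arbitrary prior mean. For example, let $f(x)=\ip{x}{\theta}-\sqrt m$ on a fine net of the unit sphere of $\R^m$. Its maximum is close to $\|\theta\|-\sqrt m$, whose fluctuations of constant order remain after any $o(m)$ queries.

\begin{theorem}\label{th:upper}
Let $h\in\R$, $0<\varepsilon\leq1$ and $0<\delta\leq e^{-2}$, and set $B=|h|+1$ and $\eta=\varepsilon/12$. On every instance, GPOS[PTS] is $\delta$-correct whenever
\[
n\geq(1+\sigma^2)\exp(C\Psi),
\]
and GPOS[PPS] is $\delta$-correct whenever
\[
n\geq(1+\sigma^2)\exp\left(\frac{C(h^2+\log(1/\delta))\log(1/\delta)}{\varepsilon^2}\right).
\]
\end{theorem}
\begin{proof}
Since $h\pm\varepsilon\in[-B,B]$, a wrong answer implies $|[Q_j]_B-\hat Q|\geq\varepsilon$. Let $p=\log(1/\delta)$. Take $\Lambda=C'\Psi$ for PTS and $\Lambda=C'(h^2+p)p/\varepsilon^2$ for PPS, with a large universal constant $C'$. Then Theorem~\ref{th:est} applies and gives $\|[Q_j]_B-\hat Q\|_p\leq\varepsilon/3$. By Markov's inequality, the answer is wrong with probability at most $3^{-p}\leq\delta$.
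\end{proof}

A single design can also serve all ranks. The next theorem thus answers Problem~\ref{prob} simultaneously for all $w$ and all $|h|\leq B-1$.

\begin{theorem}\label{th:all}
Let $B\geq1$ and $\varepsilon,\delta\in(0,1)$. For every $D$ and $k$, there is a deterministic list of at most
\[
(1+\sigma^2)\exp\bigl(\mathrm{poly}(B,1/\varepsilon,\log(1/\delta))\bigr)
\]
queries, where the polynomial is universal, whose answers yield estimates $\hat Q_1,\dots,\hat Q_{|D|}$ with
\[
\Prob\Bigl(\max_{1\leq i\leq|D|}\bigl|[Q_i]_B-\hat Q_i\bigr|\geq\varepsilon\Bigr)\leq\delta.
\]
\end{theorem}
\begin{proof}
See \ref{app:all}.
\end{proof}

\section{Sample Complexity Lower Bound}

The exponent $\Psi$ of Eq.~(\ref{eq:Psi}) has the optimal order in all three parameters.

\begin{theorem}\label{th:lower}
There are universal constants $c,\delta_0>0$ with the following property. For $h\in\R$, $0<\varepsilon\leq1/(1+|h|)$ and $0<\delta\leq\delta_0$, there is an instance on which every $\delta$-correct algorithm has $\E\tau\geq\exp(c\Psi)$, for every $\sigma\geq0$. In addition:
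\begin{enumerate}
\item[(a)] If $|h|\leq\frac18\sqrt{\log(1/\delta)}$, such an instance exists for every prescribed $w\in(0,1)$.
\item[(b)] If $\delta\leq\varepsilon^4$, such an instance exists with the squared exponential kernel on a subset of some Euclidean space.
\end{enumerate}
\end{theorem}
\begin{proof}
See \ref{app:lower}.
\end{proof}

In the hard instances, the answer depends on whether one of exponentially many independent variables is unusually large. Maxima of independent variables also serve as hard examples for sparsification \citep{Nadimpalli2026}. For part (a), we combine many such groups with alternating signs and geometrically decreasing multiplicities, as in the ODD-MAX-BIT function of \citet{Beigel1994}. This keeps some group close to the threshold over a whole range of values of a common random shift.

Theorems~\ref{th:upper} and~\ref{th:lower} give the following characterization.

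\begin{corollary}
For $h\in\R$, $0<\varepsilon\leq1/(1+|h|)$ and $0<\delta\leq\min\{\delta_0,e^{-2}\}$,
\[
c\Psi\leq\log n^*(h,\varepsilon,\delta)\leq C\Psi+\log(1+\sigma^2).
\]
\end{corollary}

\section{Conclusion and Future Work}

Under the assumptions with which Gaussian process classification bandits were introduced, their sample complexity has a bound that does not involve the arms or the kernel. We determined the best such bound up to universal constants in the exponent and showed that a Thompson sampling policy attains it. The underlying approximation theorem holds for every order statistic of a centered Gaussian vector.

Our results do not decide whether adaptivity is needed. For fixed $h$ and $\delta$, the nonadaptive complexity lies between $\exp(c/\varepsilon)$ and $\exp(C/\varepsilon^2)$. The optimal exponent in Theorem~\ref{th:all} also remains open.

\appendix

\section{Standard Gaussian Facts}

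We use the following facts, in which $\xi\sim N(0,I_m)$. See \citet{BLM2013} for (G1) and (G2), \citet{Chatterjee2014} for (G3), and \citet{Janson1997} for (G4).
\begin{description}
\item[(G1)] (Sudakov's minoration) There is a universal $c_0\in(0,1]$ such that $\E\max_{u\in V}\ip u\xi\geq c_0s\sqrt{\log|V|}$ whenever the finite set $V$ is $s$-separated, that is, its pairwise distances are at least $s$.
\item[(G2)] (Concentration and isoperimetry) Let $g$ be $a$-Lipschitz and $z,t\geq0$. Then $\Prob(|g(\xi)-\E g(\xi)|>az)\leq2e^{-z^2/2}$. Also, $\Prob(g(\xi)>y)\leq\bar\Phi(z)$ implies $\Prob(g(\xi)>y+at)\leq\bar\Phi(z+t)$.
\item[(G3)] The Ornstein--Uhlenbeck operator $P_sg(y)=\E g(e^{-s}y+\sqrt{1-e^{-2s}}\,\xi)$ is self-adjoint and contracts every $L^q$ norm with $q\geq1$, also for vector-valued $g$. It multiplies Hermite polynomials of degree $\ell$ by $e^{-s\ell}$. For Lipschitz $g$ and $g'$,
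\[
\mathrm{Cov}(g(\xi),g'(\xi))=\int_0^\infty e^{-s}\,\E\ip{P_s\nabla g(\xi)}{\nabla g'(\xi)}\,ds.
\]
In particular, $\mathrm{Var}\,g(\xi)\leq\E\|\nabla g(\xi)\|^2$.
\item[(G4)] (Hypercontractivity) A real polynomial $g$ of degree at most $\ell$ satisfies $\|g(\xi)\|_q\leq q^{\ell/2}\|g(\xi)\|_2$ for $q\geq2$.
\item[(G5)] The normal hazard rate at $y\geq0$ lies between $y$ and $y+1$. Hence $e^{-t(z+t+1)}\leq\bar\Phi(z+t)/\bar\Phi(z)\leq e^{-tz}$ for $z,t\geq0$.
\end{description}

\section{Proof of Theorem~\ref{th:est}}\label{app:est}

We regard $S=S(f)$, $W=W(f)$ and $F=[S]_B$ as functions of $\theta$. Let $Z$ be a pivot of $f$, drawn with randomness independent of everything else. Let $\nu(x)=\Prob(Z=x)$ be its prior law. For nonempty $V\subset D$, let $\bar\varphi_V$ be the unweighted mean of $\varphi$ over $V$.

\begin{lemma}\label{lem:smooth}
The function $F$ is $1$-Lipschitz, and $\nabla F=\mathbf 1\{|S|<B\}\,\bar\varphi_W$ almost everywhere.
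\end{lemma}
\begin{proof}
By Eq.~(\ref{eq:S}), $S(g)$ is nondecreasing in each value of $g$, and $S(g+a)=S(g)+a$ for constants $a$. Hence $|S(g)-S(g')|\leq\max_x|g(x)-g'(x)|$, so $S$ and $F$ are $1$-Lipschitz in $\theta$.

Let $W^+=\{x\mid f(x)\geq S+\eta\}$. On the set of $\theta$ for which $(W,W^+)$ takes a given value, Eq.~(\ref{eq:S}) reads $S=\ip{\bar\varphi_W}{\theta}+a$ for a constant $a$. We have $|a|<\eta$, because $-a$ is the mean of $f(x)-S$ over $W$. On this set, an equality $f(x)-S=\pm\eta$ means
\[
\ip{\varphi(x)-\bar\varphi_W}{\theta}=a\pm\eta\neq0,
\]
which holds only on a null set. Where no such equality holds, $(W,W^+)$ is locally constant. Thus $\nabla S=\bar\varphi_W$ almost everywhere. Finally, the gradient of the Lipschitz function $F$ vanishes almost everywhere on its level sets $\{F=\pm B\}$.
\end{proof}

The next lemma is the version of Sudakov's minoration that reaches every level.

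\begin{lemma}\label{lem:hit}
There are universal constants $c_1\in(0,1)$ and $L_1$ with the following property. Let $L\geq L_1$ and $r\geq L^{-1/2}$, and let $T$ be an $r$-separated subset of the unit ball of $\R^m$ with $|T|\geq e^L$. Then, with probability at least
\[
1-2e^{-c_1^2r^2L/2}-e^{-L^{3/4}},
\]
every $a$ with $|a|\leq c_1r\sqrt L$ is within $L^{-2}$ of $\ip v\theta$ for some $v\in T$.
\end{lemma}
\begin{proof}
We take $L_1$ large enough for all numerical inequalities below.

\emph{Step 1: a subset with comparable distances.}
Let $T_0=T$, and let $T_{i+1}$ be a maximal $2^{i+1}r$-separated subset of $T_i$. Since $|T_i|=1$ when $2^ir>2$, the numbers $\log(|T_i|/|T_{i+1}|)$ sum to at least $L$. As $\sum_{i\geq0}2^{-i/5}<8$, some $i$ satisfies
\[
\log\frac{|T_i|}{|T_{i+1}|}\geq K:=\frac{2^{-i/5}L}{8}.
\]
Put $s=2^ir$. Then $s\leq2$ because $|T_i|>1$, and so $2^i\leq2\sqrt L$. It follows that
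\begin{equation}\label{eq:K}
K\geq L^{9/10}/10\qquad\text{and}\qquad s\sqrt K\geq r\sqrt{L/8}.
\end{equation}
Every point of $T_i$ is within $2s$ of $T_{i+1}$. Hence, for some $v_0\in T_{i+1}$, the set
\[
U=\{v-v_0\mid v\in T_i,\ \|v-v_0\|\leq2s\}
\]
has at least $e^K$ points. It is $s$-separated, and its points have norm at most $2s$.

Set
\[
J=75,\quad N=\lfloor e^{K/J}/4\rfloor,\quad R=c_0s\sqrt{\log N},\quad z=L^{2/5},\quad\omega=L^{-1/25},
\]
and $c_1=c_0/140$. We have $\log N\geq K/150$. By (\ref{eq:K}) and $9/20>2/5+1/25$,
\begin{equation}\label{eq:R}
4sz\leq\omega R,\qquad4c_1r\sqrt L\leq R\leq2\sqrt L,\qquad\omega\leq1/2.
\end{equation}

\emph{Step 2: approaching given targets.}
Let $V\subset U$ have $2N$ points, each with a target $y_u\in[-R,R]$. We claim that
\begin{equation}\label{eq:steer}
\Prob\Bigl(\min_{u\in V}|\ip u\theta-y_u|>\omega R\Bigr)\leq2e^{-z^2/2}.
\end{equation}
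Changing the signs of $\theta$ and of the targets if necessary, we find $u_1,\dots,u_N\in V$ with nonnegative targets, of which $y_{u_1}$ is the smallest. Let
\[
M_l=\max_{l'\leq l}\bigl(\ip{u_{l'}}\theta-y_{u_{l'}}\bigr).
\]
Then $\E M_1\leq0$, and $\E M_N\geq0$ by (G1). Moreover,
\[
0\leq\E M_l-\E M_{l-1}\leq\E\max\{\ip{u_l-u_1}\theta,0\}\leq\frac{4s}{\sqrt{2\pi}}\leq2s.
\]
Thus $|\E M_l|\leq2s$ for some $l$. This $M_l$ is $2s$-Lipschitz. By (G2), $|M_l|\leq2s+2sz\leq\omega R$ with probability at least $1-2e^{-z^2/2}$. The point attaining $M_l$ then proves (\ref{eq:steer}).

\emph{Step 3: iteration.}
Let $\alpha_l=\alpha_1\omega^{l-1}$, with $\alpha_1>0$ chosen so that $\sum_{l=1}^J\alpha_l^2=1$. Then $1/2\leq\alpha_1\leq1$. Write $\theta=\sum_{l=1}^J\alpha_l\theta_l$ with independent standard normal vectors $\theta_l$. Fix $a'\in[-R/2,R/2]$, and call $a'-\sum_{l'\leq l}\alpha_{l'}\ip u{\theta_{l'}}$ the residual of $u$ after stage $l$. Say that stage $l$ succeeds if at least $(4N)^{J-l}$ points of $U$ have residuals of absolute value at most $\alpha_{l+1}R$. Stage $0$ succeeds, because $|U|\geq(4N)^J$ and $|a'|\leq\alpha_1R$.

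Condition on $\theta_1,\dots,\theta_{l-1}$, and suppose that stage $l-1$ succeeds. Divide $(4N)^{J-l+1}$ of its points into $2(4N)^{J-l}$ groups of size $2N$. Apply (\ref{eq:steer}) to each group and to $\theta_l$, with the residuals divided by $\alpha_l$ as targets. By Markov's inequality, with probability at least $1-4e^{-z^2/2}$, at least half of the groups contain a point whose new residual is at most $\alpha_l\omega R$ in absolute value. In that case stage $l$ succeeds. Therefore, with probability at least $1-4Je^{-z^2/2}$, some $u\in U$ satisfies
\[
|\ip u\theta-a'|\leq\omega^JR\leq2L^{-5/2}\leq L^{-2}/2.
\]

Take a union bound over an $L^{-2}/2$-net of $[-R/2,R/2]$ with at most $4L^{5/2}$ points. Outside an event of probability $16JL^{5/2}e^{-L^{4/5}/2}\leq e^{-L^{3/4}}$, every point of this interval is within $L^{-2}$ of some $\ip u\theta$ with $u\in U$. Outside a further event of probability $2e^{-c_1^2r^2L/2}$, we have $|\ip{v_0}\theta|\leq c_1r\sqrt L$. For every $|a|\leq c_1r\sqrt L$, the number $a-\ip{v_0}\theta$ then lies in $[-R/2,R/2]$ by (\ref{eq:R}). Since $v_0+U\subset T$, the lemma follows.
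\end{proof}

For $L>0$, define the following subset of the unit ball, which increases with $L$:
\[
\cK_L=\Bigl\{\sum_{x\in D}a(x)\varphi(x)\ \Big|\ 0\leq a(x)\leq2e^L\nu(x),\ \sum_{x\in D}a(x)\leq1\Bigr\}.
\]

\begin{lemma}\label{lem:grad}
There are universal constants $C_2\geq1$ and $L_2$ such that, for $B\geq1$ and $L\geq\max\{L_2,1/\eta\}$, some measurable map $v_L:\R^m\to\cK_L$ satisfies
\[
\|\nabla F(\theta)-v_L(\theta)\|_q\leq\frac{C_2(B+\sqrt q)}{\sqrt L}\qquad\text{for }1\leq q\leq2L^{2/3}.
\]
\end{lemma}
\begin{proof}
Let $\mathcal B(x,r)=\{x'\in D\mid\|\varphi(x')-\varphi(x)\|\leq r\}$. Let $\rho(x)\in[0,2]$ be the least $r\geq0$ with $\nu(\mathcal B(x,r))\geq e^{-L}$. Call $x\in W$ \emph{rare} if $\nu(x)|W|<e^{-L}$.

Put $v_L=0$ if $|S|\geq B$. Otherwise, obtain $v_L$ from the mean $\bar\varphi_W$ by replacing $\varphi(x)$, for each rare $x$, with the $\nu$-weighted mean of $\varphi$ over $\mathcal B(x,\rho(x))$. An arm of $W$ that is not rare has weight $1/|W|\leq e^L\nu(x)$. Each mean over a ball has weights at most $e^L\nu$, and the coefficients of these means sum to at most $1$. Hence $v_L\in\cK_L$. Define
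\[
Y=\rho(Z)\,\mathbf 1\{|S|<B,\ Z\text{ is rare}\}.
\]
By Lemma~\ref{lem:smooth}, $\|\nabla F-v_L\|\leq\E[Y\mid\theta]$ almost surely, so it suffices to bound $\|Y\|_q$.

Fix $r\geq r_0:=2B/(c_1\sqrt L)$, and suppose that $\alpha=\Prob(Y>r)$ is positive. Let $\mu$ be a median of $\nu(Z)$ conditionally on $Y>r$. Define
\[
D'=\{x\in D\mid\rho(x)>r,\ \nu(x)\leq\mu\},\qquad\mathcal A=\{|S|<B,\ \mu|W|<e^{-L}\}.
\]
The event $\{Y>r,\ \nu(Z)\leq\mu\}$ implies $Z\in D'$, and the event $\{Y>r,\ \nu(Z)\geq\mu\}$ implies $\mathcal A$. Therefore
\[
\nu(D')\geq\alpha/2\qquad\text{and}\qquad\Prob(\mathcal A)\geq\alpha/2.
\]

Draw $N=\lceil e^{L/4}\rceil$ arms from $\nu(\cdot\mid D')$, independently of each other and of $\theta$. If $\mathcal A$ occurs, then one of the following three events occurs.
\begin{enumerate}
\item Two drawn arms have feature vectors within distance $r$. Since $\nu(\mathcal B(x,r))<e^{-L}$ for $x\in D'$, this has probability at most $N(N-1)e^{-L}/\alpha$.
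\item The event $\mathcal A$ occurs and a drawn arm belongs to $W$. On $\mathcal A$ we have $\nu(D'\cap W)\leq\mu|W|<e^{-L}$, so this has probability at most $2Ne^{-L}/\alpha$.
\item The $N$ feature vectors are $r$-separated, and some $a\in[-B,B]$ (namely $a=S$) is at distance at least $\eta$ from all their values. Condition on the drawn arms and apply Lemma~\ref{lem:hit} with $L/4$ in place of $L$. Here $r\geq(L/4)^{-1/2}$, $c_1r\sqrt{L/4}\geq B$ and $(L/4)^{-2}<1/L\leq\eta$. So this has probability at most
\[
\beta:=2e^{-c_1^2r^2L/8}+e^{-(L/4)^{3/4}}.
\]
\end{enumerate}
As $N^2+N\leq2e^{L/2}$ for large $L$, we obtain
\[
\frac\alpha2\leq\frac{2e^{-L/2}}{\alpha}+\beta.
\]
Thus $\alpha\leq3e^{-L/4}$ or $\alpha\leq4\beta$. In both cases,
\[
\Prob(Y>r)\leq8e^{-c_1^2r^2L/8}+4e^{-(L/4)^{3/4}}\qquad\text{for }r\geq r_0.
\]
Inserting this into $\E Y^q=\int_0^2qr^{q-1}\Prob(Y>r)\,dr$ gives
\[
\|Y\|_q\leq r_0+C\sqrt{q/L}+8e^{-(L/4)^{3/4}/q}.
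\]
For $q\leq2L^{2/3}$, the last term is at most $8e^{-L^{1/12}/6}\leq C/\sqrt L$.
\end{proof}

Define
\[
A_t=\Sigma_t^{1/2},\qquad\Gamma_t=\E\bigl[\varphi(x_{t+1})\varphi(x_{t+1})^\T\mid\cF_t\bigr],
\]
and let $\lambda_t$ be the largest eigenvalue of $A_t\Gamma_tA_t$.

\begin{lemma}\label{lem:design}
Under either PTS or PPS, $\sum_{t=0}^{n-1}\E\lambda_t^2\leq1+\sigma^2$.
\end{lemma}
\begin{proof}
Under PTS, let $Z'=Z$. Under PPS, let $Z'\sim\nu$ be independent of everything else. In both cases, $Z'$ and $x_{t+1}$ are independent and identically distributed given $\cF_t$. By Eq.~(\ref{eq:update}),
\begin{align*}
(1+\sigma^2)\,\E\bigl[\varphi(Z')^\T(\Sigma_t-\Sigma_{t+1})\varphi(Z')\bigr]
&\geq\E\bigl[(\varphi(Z')^\T\Sigma_t\varphi(x_{t+1}))^2\bigr]\\
&=\E\,\mathrm{tr}\bigl((A_t\Gamma_tA_t)^2\bigr)\geq\E\lambda_t^2.
\end{align*}
The left side telescopes, and $\E[\varphi(Z')^\T\Sigma_0\varphi(Z')]\leq1$.
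\end{proof}

\noindent
\textbf{Proof of Theorem~\ref{th:est}}
Take $\Lambda_0\geq L_2$ large. By Lemma~\ref{lem:design}, some deterministic $t<n$ has $\E\lambda_t^2\leq e^{-16\Lambda}$. Fix this $t$, and write $A=A_t$ and $\lambda=\lambda_t$. Then
\begin{equation}\label{eq:lambda}
\E\sqrt\lambda\leq e^{-4\Lambda}.
\end{equation}
Let $G=F-\E[F\mid\cF_t]$. Conditional expectation given $\cF_n$ contracts $L^p$ and fixes $\E[F\mid\cF_t]$. Together with (\ref{eq:SQ}), this gives
\begin{equation}\label{eq:reduce}
\bigl\|[Q_j]_B-\hat Q\bigr\|_p\leq2\bigl\|[Q_j]_B-\E[F\mid\cF_t]\bigr\|_p\leq2\eta+2\|G\|_p.
\end{equation}

Write $\theta=\hat\theta_t+A\xi$, where $\xi\sim N(0,I_m)$ is independent of $\cF_t$. From now on, $P_s$ acts on the variable $\xi$ alone, and $\E_\xi=\E[\,\cdot\mid\cF_t]$. The norms $\|\cdot\|_q$ still average over all randomness. The gradient of $G$ with respect to $\xi$ is
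\[
u=A\nabla F(\theta),
\]
and $\|u\|\leq1$. Since $G$ is bounded, $\mathrm{sign}(G)|G|^{p-1}$ is Lipschitz in $\xi$. Applying (G3) to $G$ and this function, conditionally on $\cF_t$, we get
\[
\E|G|^p=(p-1)\int_0^\infty e^{-s}\,\E\bigl[|G|^{p-2}\ip{P_su}u\bigr]\,ds.
\]
H\"older's inequality then yields
\begin{equation}\label{eq:stein}
\|G\|_p^2\leq p\int_0^\infty e^{-s}\,\|\ip{P_su}u\|_{p/2}\,ds\leq p\,\|u\|_p^2.
\end{equation}

Let $v^{(i)}=v_{2^i\Lambda}(\theta)$ for $i\geq0$, and put $b=C_2(B+\sqrt{2p})/\sqrt\Lambda$. Since $p\leq\Lambda^{2/3}$ and $A$ is a contraction, Lemma~\ref{lem:grad} gives
\begin{equation}\label{eq:approx}
\|u-Av^{(i)}\|_{2p}\leq2^{-i/2}b.
\end{equation}
Note that $b\geq\Lambda^{-1/2}$. We also use the following implication for a random variable $Y\in[0,1]$:
\begin{equation}\label{eq:small}
\E Y\leq e^{-2\Lambda}\quad\Longrightarrow\quad\|Y\|_p\leq e^{-2\Lambda/p}\leq e^{-2\Lambda^{1/3}}\leq1/\Lambda.
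\end{equation}

\emph{The bound for PPS.}
Here $\Gamma_t=\sum_x\nu(x)\varphi(x)\varphi(x)^\T$. For $v=\sum_xa(x)\varphi(x)\in\cK_\Lambda$ and any unit vector $y$,
\[
\ip y{Av}^2\leq\sum_xa(x)\ip y{A\varphi(x)}^2\leq2e^\Lambda\lambda.
\]
So $\E\|Av^{(0)}\|\leq e^{-2\Lambda}$ by (\ref{eq:lambda}). By (\ref{eq:approx}) and (\ref{eq:small}), $\|u\|_p\leq b+1/\Lambda\leq2b$. Now (\ref{eq:reduce}) and (\ref{eq:stein}) give (\ref{eq:PPS}).

\emph{The bound for PTS, Step 1: the size of $u$.}
Here $\Gamma_t=\E[\varphi(Z)\varphi(Z)^\T\mid\cF_t]$. By Lemma~\ref{lem:smooth} and Jensen's inequality, $\E_\xi[uu^\T]\preceq A\Gamma_tA\preceq\lambda I_m$. In particular,
\begin{equation}\label{eq:cov}
\E_\xi\ip{A\varphi(x)}u^2\leq\lambda\qquad\text{for every }x\in D.
\end{equation}
It follows that
\[
\E|\ip{Av^{(0)}}u|\leq2e^\Lambda\sum_x\nu(x)\,\E|\ip{A\varphi(x)}u|\leq2e^\Lambda\,\E\sqrt\lambda\leq e^{-2\Lambda}.
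\]
We have $\|u\|^2\leq\|u-Av^{(0)}\|^2+2|\ip{Av^{(0)}}u|$. Taking $L^p$ norms and using (\ref{eq:approx}) and (\ref{eq:small}), we obtain $\|u\|_{2p}^2\leq b^2+2/\Lambda$. Hence
\begin{equation}\label{eq:u}
\|u\|_{2p}\leq2b.
\end{equation}

\emph{Step 2: low degrees.}
Let $\Pi_\ell$ be the orthogonal projection onto polynomials in $\xi$ of degree at most $\ell$. Fix $i\geq0$ and put $\ell_i=\Lambda/(i+1)$. Let $\chi$ be any function of the history up to time $t$ and of $\xi$, with values in $[-1,1]$. Let $v$ be any such function with values in $\cK_{2^i\Lambda}$. We claim that
\begin{equation}\label{eq:low}
\E\bigl|\ip{Av}{P_s\Pi_{\ell_i}(\chi u)}\bigr|\leq2e^{-3\Lambda}\qquad\text{for all }s\geq0.
\end{equation}
Put $q=2^{i+1}$ and $g_x=\ip{A\varphi(x)}{P_s\Pi_{\ell_i}(\chi u)}$. Since $A\varphi(x)$ does not depend on $\xi$, we have $g_x=P_s\Pi_{\ell_i}(\chi\ip{A\varphi(x)}u)$. Thus $g_x$ is a polynomial in $\xi$ of degree at most $\ell_i$, and $\E_\xi g_x^2\leq\lambda$ by (\ref{eq:cov}). By (G4),
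\[
(\E_\xi|g_x|^q)^{1/q}\leq q^{\ell_i/2}\sqrt\lambda=2^{\Lambda/2}\sqrt\lambda.
\]
Write $v=\sum_xa(x)\varphi(x)$ as in the definition of $\cK_{2^i\Lambda}$. By H\"older's inequality,
\[
\Bigl|\sum_xa(x)g_x\Bigr|\leq\Bigl(\sum_xa(x)|g_x|^q\Bigr)^{1/q}\leq2e^{\Lambda/2}\Bigl(\sum_x\nu(x)|g_x|^q\Bigr)^{1/q}.
\]
By Jensen's inequality, the $\E_\xi$-expectation of the right side is at most $2(2e)^{\Lambda/2}\sqrt\lambda\leq2e^\Lambda\sqrt\lambda$. Now (\ref{eq:lambda}) proves (\ref{eq:low}).

\emph{Step 3: summing over scales.}
Let $i_*=\lceil2\log_2\Lambda\rceil$. Decompose $u=\sum_{i=0}^{i_*}u_i+u_*$, where
\[
u_0=Av^{(0)},\qquad u_i=A(v^{(i)}-v^{(i-1)})\ \ (1\leq i\leq i_*),\qquad u_*=u-Av^{(i_*)}.
\]
By (\ref{eq:approx}) and (\ref{eq:u}), $\|u_i\|_{2p}\leq3\cdot2^{-i/2}b$ and $\|u_*\|_{2p}\leq b/\Lambda$.

Fix $0\leq i\leq i_*$ and $s\geq0$. Put $Y=\ip{P_su_i}u$ and $d_i=6\cdot2^{-i/2}b^2$. Then $\|Y\|_p\leq d_i$ and $d_i\geq4/\Lambda^2$. With $\chi=\mathrm{sign}(Y)$, self-adjointness gives
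\[
\E|Y|=\E\ip{u_i}{P_s\Pi_{\ell_i}(\chi u)}+\E\ip{u_i}{P_s(\chi u-\Pi_{\ell_i}(\chi u))}.
\]
By (\ref{eq:low}), applied to $v^{(i)}$ and, if $i\geq1$, to $v^{(i-1)}$, the first term is at most $4e^{-3\Lambda}\leq d_ie^{-\Lambda}$. By (G3), the second term is at most $e^{-s\ell_i}\|u_i\|_2\|u\|_2\leq d_ie^{-s\ell_i}$. Interpolating between $L^1$ and $L^p$,
\[
\|Y\|_{p/2}\leq\|Y\|_1^{1/(p-1)}\|Y\|_p^{(p-2)/(p-1)}\leq d_i\bigl(e^{-\Lambda/p}+e^{-s\ell_i/p}\bigr).
\]
Since $e^{-\Lambda/p}\leq p/\Lambda$, we conclude that
\[
\int_0^\infty e^{-s}\|\ip{P_su_i}u\|_{p/2}\,ds\leq\frac{(i+2)p\,d_i}{\Lambda}.
\]
Also, $\|\ip{P_su_*}u\|_{p/2}\leq2b^2/\Lambda$. The series $\sum_i(i+2)2^{-i/2}$ converges, so (\ref{eq:stein}) gives $\|G\|_p^2\leq Cp^2b^2/\Lambda$. With (\ref{eq:reduce}), this proves (\ref{eq:PTS}).

\emph{The information gain bound.}
Under PTS, the inequality $\E_\xi[uu^\T]\preceq A_t\Gamma_tA_t$ of Step~1 holds at every time $t$. Taking traces and using the last statement of (G3),
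\[
\bigl\|F-\E[F\mid\cF_t]\bigr\|_2^2\leq\E\bigl[\varphi(x_{t+1})^\T\Sigma_t\varphi(x_{t+1})\bigr].
\]
The quantity in brackets on the right is the posterior variance at the next query. Its sum over $t<n$ is at most $2\gamma_n/\log(1+\sigma^{-2})$ for every query sequence \citep[Lemma~5.3 and the proof of Lemma~5.4]{Srinivas2010}. Choose the best $t$. Then (\ref{eq:gain}) follows from (\ref{eq:SQ}) and the fact that $\hat Q$ is the best $\cF_n$-measurable approximation of $[Q_j]_B$ in $L^2$. \qed

\section{Proof of Theorem~\ref{th:all}}\label{app:all}

Put
\[
z=\frac8\varepsilon\log\frac{24B}{\varepsilon\delta},\qquad\kappa=\frac{\varepsilon\bar\Phi(z)}4.
\]
The means $\E\bigl[[Q_i]_B\bigr]$ are nonincreasing in $i$ and lie in $[-B,B]$. We can therefore divide the ranks into $J\leq3B/\kappa$ blocks of consecutive ranks, within each of which the means differ by at most $\kappa$. Note that $\log(J/\delta)\leq Cz^2$.

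Consider a block with first rank $i$ and last rank $i'$, and let $R=[Q_i]_B-[Q_{i'}]_B$. This is a nonnegative $2$-Lipschitz function of $\theta$ with $\E R\leq\kappa$. By Markov's inequality, $\Prob(R>\varepsilon/4)\leq\bar\Phi(z)$. By (G2) and (G5),
\[
\Prob(R>\varepsilon/2)\leq\bar\Phi(z+\varepsilon/8)\leq e^{-\varepsilon z/8}\bar\Phi(z).
\]
Hence the probability that $R>\varepsilon/2$ for some block is at most $(12B/\varepsilon)e^{-\varepsilon z/8}=\delta/2$.

For the first rank of each block, make a separate run of GPOS[PPS] with
\[
\eta=\frac{\varepsilon}{24},\qquad p=2+\log\frac J\delta,\qquad\Lambda=\frac{C'p(B^2+p)}{\varepsilon^2},\qquad n=\bigl\lceil(1+\sigma^2)e^{16\Lambda}\bigr\rceil,
\]
where $C'$ is a large universal constant. By (\ref{eq:PPS}), its estimate has $L^p$ error at most $\varepsilon/6$. So its error is at least $\varepsilon/2$ with probability at most $3^{-p}\leq\delta/(2J)$. Use this estimate for every rank in the block. With probability at least $1-\delta$, all errors are then less than $\varepsilon$.

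The total number $Jn$ of queries has the stated form. The queries are independent of $f$ and of the noise, so by averaging, some fixed realization of them has failure probability at most $\delta$. \qed

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

Let $p=\log(1/\delta)$ and $R=|h|+\sqrt p$, so that $\Psi=Rp/\varepsilon\geq p^{3/2}$. The assumption on $\varepsilon$ gives $R\varepsilon\leq\sqrt p$. We choose $\delta_0$ so that $p$ is large enough for all numerical inequalities below. Set
\[
\kappa=1/2000,\qquad N=\lceil e^{\kappa\Psi}\rceil,
\]
and define $z$ by $\bar\Phi(z)=1/N$. Standard normal tail bounds give $\kappa\Psi\leq z^2\leq2\kappa\Psi$.

For $a\in[R/10,R]$, a \emph{cluster of height $a$} is a family of $N$ independent $N(0,a^2/z^2)$ variables $\zeta_1,\dots,\zeta_N$. Their variance is at most $R\varepsilon/(\kappa p)\leq1/2$. Their maximum $M$ satisfies
\begin{equation}\label{eq:M}
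\frac14\leq\Prob(M\leq a)=(1-1/N)^N\leq\frac12.
\end{equation}
By (G5), for $y\geq0$,
\begin{equation}\label{eq:Mup}
\Prob(M>a+y)\leq\frac{\bar\Phi(z+yz/a)}{\bar\Phi(z)}\leq e^{-yz^2/a}\leq e^{-\kappa py/\varepsilon}.
\end{equation}
In the other direction, let $t=7\varepsilon z/a\leq70\varepsilon z/R\leq z$. Then (G5) gives
\begin{equation}\label{eq:Mlow}
N\,\Prob(\zeta_1>a+7\varepsilon)\geq e^{-3tz}\geq e^{-420\kappa p}\geq\delta^{1/4}.
\end{equation}

\begin{lemma}\label{lem:needle}
Suppose that an instance is built from a variable $\zeta_0$ and from clusters with heights $a_l$ and maxima $M_l$, all mutually independent. Suppose that the value of each arm is a function of $\zeta_0$ and at most one cluster variable. Let $\mathcal G_l$ be disjoint events such that
\begin{enumerate}
\item[(i)] $\mathcal G_l$ is determined by $\zeta_0$ and the clusters other than $l$;
\item[(ii)] on $\mathcal G_l$, one answer is wrong whenever $M_l\leq a_l$, and the other answer is wrong whenever $M_l>a_l+7\varepsilon$;
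\item[(iii)] $\sum_l\Prob(\mathcal G_l)\geq\sqrt\delta$.
\end{enumerate}
Then every $\delta$-correct algorithm has $\E\tau\geq e^{\kappa\Psi/2}$.
\end{lemma}
\begin{proof}
Condition on everything except cluster $l$, including the noise sequence and the randomness of the algorithm, and suppose that $\mathcal G_l$ occurs. Write $\Prob'$ and $\E'$ for the conditional probability and expectation, and $\zeta_1,\dots,\zeta_N$ for the variables of cluster $l$. Call \emph{default} the answer that is required when $M_l\leq a_l$.

Let $\mathcal O_i$ be the event that $\zeta_{i'}\leq a_l$ for all $i'\in\{1,\dots,N\}\setminus\{i\}$, and that the algorithm gives the default answer without querying an arm that involves $\zeta_i$. This event is independent of $\zeta_i$. Each query involves at most one cluster variable, so
\[
\sum_{i=1}^N\Prob'(\mathcal O_i)\geq N\,\Prob'(M_l\leq a_l,\ \text{default})-\E'\tau.
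\]
The algorithm is wrong on each event $\mathcal O_i\cap\{\zeta_i>a_l+7\varepsilon\}$ and on the event $\{M_l\leq a_l,\ \text{not default}\}$. These events are disjoint. By (\ref{eq:Mlow}) and (\ref{eq:M}),
\begin{align*}
\Prob'(\text{wrong})&\geq\Prob'(M_l\leq a_l,\ \text{not default})+\frac{\delta^{1/4}}N\sum_{i=1}^N\Prob'(\mathcal O_i)\\
&\geq\delta^{1/4}\Bigl(\frac14-\frac{\E'\tau}N\Bigr).
\end{align*}
Integrating over $\mathcal G_l$ and summing over $l$ gives $\delta\geq\delta^{1/4}(\sqrt\delta/4-\E\tau/N)$. Hence $\E\tau\geq N\sqrt\delta/8$, which is at least $e^{\kappa\Psi/2}$ because $\Psi\geq p^{3/2}$.
\end{proof}

\noindent
\textbf{Proof of Theorem~\ref{th:lower}}
We give three instances to which Lemma~\ref{lem:needle} applies. The first two cover all $h$, the second proves (a), and the third proves (b). In the first and third we assume $h\geq0$ and take $w=1/(2N)$, so that $j=1$. For $h<0$, negate the values in the instance built for $|h|$ and take $w=1-1/(2N)$, so that $j=N$.

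\emph{The case $|h|\geq\sqrt p/8$.}
Let the arm values be one cluster of height $a=h-2\varepsilon$. This height is admissible because $h\geq R/9$. If $M\leq a$, then $Q_1<h-\varepsilon$. If $M>a+7\varepsilon$, then $Q_1>h+\varepsilon$. Take $\mathcal G_1$ to be the whole probability space.

\emph{The case $|h|\leq\sqrt p/8$, with any $w\in(0,1)$.}
Let $\zeta_0\sim N(0,1/2)$ and $J=\lceil1/\varepsilon\rceil$. For $1\leq l\leq J+1$, put
\[
b_l=\sqrt p/4+8\varepsilon l,\qquad a_l=b_l+(-1)^lh,\qquad m_l=(N+1)^{J+1-l}.
\]
Then $\sqrt p/4\leq b_l\leq\sqrt p/2$ and $a_l\in[R/10,R]$. Take independent clusters of heights $a_l$. For each variable $\zeta$ of cluster $l$, create $m_l$ arms with the value $(-1)^l(\zeta-\zeta_0)$. Let $j_0$ be the number of arms created from clusters with odd $l$. Add $n_+$ arms with the value $\zeta_0$ and $n_-$ arms with the value $-\zeta_0$, in such a way that
\[
j=\lceil w|D|\rceil=j_0+n_+.
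\]
Such $n_\pm\geq0$ exist for every sufficiently large $|D|$, because $0<w<1$. The resulting process is centered and Gaussian, with variances at most $1$.

The largest value of $(-1)^l(f(x)-h)$ over the arms of cluster $l$ is
\[
e_l=(M_l-a_l)+(b_l-\zeta_0).
\]
Say that cluster $l$ \emph{decides} if $\zeta_0\geq\sqrt p/4$, $e_l>\varepsilon$, and $e_i<-\varepsilon$ for all $i<l$. In this case, fix $y\in\{h-\varepsilon,h+\varepsilon\}$ and count the arms with $f(x)\geq y$. The count would be exactly $j$ if it consisted of the odd clusters and the $n_+$ added arms. All added arms and all clusters $i<l$ conform to this pattern. Cluster $l$ changes the count by at least $m_l$ in the direction $(-1)^l$. The later clusters contain only $N\sum_{i>l}m_i=m_l-1$ arms. So the count exceeds $j$ for even $l$, and it is less than $j$ for odd $l$. Thus $Q_j\geq h+\varepsilon$ if an even cluster decides, and $Q_j<h-\varepsilon$ if an odd cluster decides.

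For $1\leq l\leq J$, let $\mathcal G_l$ be the event that
\[
\zeta_0-b_l\in[2\varepsilon,6\varepsilon],\qquad M_{l+1}>a_{l+1},\qquad M_i\leq a_i+8\varepsilon(l-i)\ \text{ for all }i<l.
\]
These events are disjoint and satisfy (i). On $\mathcal G_l$, we have $e_i\leq-2\varepsilon$ for $i<l$ and $e_{l+1}>2\varepsilon$. If $M_l\leq a_l$, then $e_l\leq-2\varepsilon$, and cluster $l+1$ decides. If $M_l>a_l+7\varepsilon$, then $e_l>\varepsilon$, and cluster $l$ decides. This proves (ii).

By (\ref{eq:M}), (\ref{eq:Mup}) and independence, the conditions on the clusters in $\mathcal G_l$ hold with probability at least
\[
\frac12\Bigl(1-\sum_{i\geq1}e^{-8\kappa pi}\Bigr)\geq\frac14.
\]
The $J$ intervals for $\zeta_0$ have total length at least $4$. They lie in $[0,\sqrt p/2]$, where the density of $\zeta_0$ is at least $e^{-p/4}/\sqrt\pi$. Therefore $\sum_l\Prob(\mathcal G_l)\geq\delta^{1/4}/\sqrt\pi\geq\sqrt\delta$, which is (iii).

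\emph{The squared exponential kernel, for $\delta\leq\varepsilon^4$.}
Take one cluster of height $a=h+\sqrt p/4$ and an independent $\zeta_0\sim N(0,1-a^2/z^2)$. Let the arm values be $\zeta_i-\zeta_0$ for $1\leq i\leq N$. They have unit variances and a common correlation in $[1/2,1)$. This is the covariance given by the squared exponential kernel on the vertices of a suitably scaled regular simplex.

Let $\mathcal G_1=\{\zeta_0-\sqrt p/4\in[2\varepsilon,6\varepsilon]\}$. On this event, $M\leq a$ implies $Q_1<h-\varepsilon$, and $M>a+7\varepsilon$ implies $Q_1>h+\varepsilon$. Finally,
\[
\Prob(\mathcal G_1)\geq\frac{4\varepsilon\,e^{-p/4}}{\sqrt{2\pi}}\geq\varepsilon\,\delta^{1/4}\geq\sqrt\delta,
\]
so Lemma~\ref{lem:needle} applies. \qed

\end{document}
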